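\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\Sn}{\mathbb S_n}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Deconfounding Scores Beyond the Gaussian: Existence and Overlap for General Covariate Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighting estimators of causal effects are unstable when covariates predict treatment too well. A deconfounding score addresses this by compressing the covariates while leaving the adjusted estimand unchanged. For Gaussian covariates and generalized linear models, D'Amour and Franks found a hyperbola of linear deconfounding scores that joins the prognostic score to the propensity score, and Clivio et al.\ proved that overlap on this hyperbola is best at the prognostic end. In this paper, we remove the Gaussian assumption. For every covariate density and all monotone links, subject only to an integrability condition, a connected family of exactly unbiased linear scores joins the two classical scores. We then determine which parts of the Gaussian theory extend. Among densities with finite variance in three or more dimensions, the hyperbola is correct for linear outcome models if and only if the covariates are elliptical, and for all monotone outcome models if and only if they are Gaussian. Optimality of the prognostic score across these models also characterizes the Gaussian distribution. Its failure can be extreme: after an arbitrarily small change to one irrelevant covariate, the prognostic weights can have infinite variance while every intermediate score has bounded weights.
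\end{abstract}

\section{Introduction}

An observational study learns the effect of a treatment by comparing treated and control units with similar covariates. The comparison is more credible when more covariates are used, but it also becomes harder to carry out, because rich covariates tend to separate the two groups \citep{damour2021overlap}. A few units then receive very large weights, and the estimate becomes unreliable.

One remedy is to adjust for a summary of the covariates. The propensity score \citep{rosenbaum1983} and the prognostic score \citep{hansen2008} are the classical summaries that introduce no bias. \citet{damour2021} call any such summary a \emph{deconfounding score}. Their main theorem shows that, with Gaussian covariates and single-index models, the two classical scores are the ends of a hyperbola of linear deconfounding scores. They conjectured that the prognostic score has the best overlap, and \citet{clivio2026} proved this on the hyperbola. Both papers use the fact that conditionally uncorrelated Gaussian projections are conditionally independent. This leaves open whether intermediate linear scores exist for other covariates, and whether there is ever a reason to prefer them.

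In this work, we answer both questions. The starting point is a sign rule. If a positive combination of the outcome index and the treatment index is held fixed, the two indices must move in opposite directions. If a contrast is held fixed, they must move together. With monotone links, this determines the sign of the bias for every covariate distribution. A topological argument then produces a connected family of scores with no bias at all.

Our contributions are as follows.
\begin{itemize}
\item We prove that a connected family of linear deconfounding scores joins the prognostic score to the propensity score for every covariate density (Theorem~\ref{thm:exist}). A version of this result needs no single-index models (Corollary~\ref{cor:free}). We also show that, away from the plane of the two indices, the bias can have any shape (Theorem~\ref{thm:shape}).
\item We find the exact scope of the hyperbola formula: elliptical covariates for linear outcome models, and Gaussian covariates for general monotone outcome models. In both cases the hyperbola contains every linear deconfounding score (Theorem~\ref{thm:hyp}).
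\item We show that every non-Gaussian density with finite variance, in three or more dimensions, admits a model in which a linear deconfounding score has strictly better overlap than the prognostic score (Theorem~\ref{thm:opt}). The gain can be infinite (Proposition~\ref{prop:gap}).
\end{itemize}

\section{Preliminaries}

\subsection{Problem Setup and Notation}

Let $X\in\R^p$ be covariates, $T$ a binary treatment, and $Y=Y(T)$ the outcome, where the potential outcomes $Y(0),Y(1)$ are integrable. Write
\[
e=e(X):=E[T\mid X],\qquad m=m(X):=E[Y(0)\mid X],\qquad \bar e:=P(T=1)
\]
for the propensity score, the prognostic score, and the treated fraction. We assume $(Y(0),Y(1))\perp T\mid X$ and $0<e<1$ almost surely. As in the Gaussian theory, the target is the average effect on the treated, $\tau:=E[Y(1)-Y(0)\mid T=1]$. Exchanging the two arms gives the corresponding results for the controls.

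\begin{definition}[\citealp{damour2021}]
A function $d(X)$ is a \emph{deconfounding score} if $\tau$ equals
\[
\tau_d:=E[Y\mid T=1]-E\big[E[Y\mid d(X),T=0]\,\big|\,T=1\big].
\]
\end{definition}

All models in this paper are required to satisfy the following integrability condition.

\begin{assumption}\label{ass:int}
Either $m$ is bounded, or there is a $\kappa>0$ such that $E[(1-e)^{-\kappa}]<\infty$ and $E[|m|^{1+1/\kappa}\mid T=0]<\infty$.
\end{assumption}

The propensity score need not be bounded away from $0$ or $1$. The standing assumptions of \citet{clivio2026} imply Assumption~\ref{ass:int} with $\kappa=1$, and smaller values of $\kappa$ allow weights with infinite variance.

\subsection{Weighting and the Overlap Divergence}

Let $e_d:=E[e\mid d(X)]$. Adjusting for $d(X)$ gives each control unit the weight $(1-\bar e)e_d/\{\bar e(1-e_d)\}$. Following \citet{clivio2026}, we measure lack of overlap by the second moment of this weight among the controls, which they call the \emph{overlap divergence}. It equals
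\begin{equation}\label{eq:O}
\cO(d)=1+\frac{1}{\bar e^2(1-\bar e)}E\left[\frac{(e_d-\bar e)^2}{1-e_d}\right]
=1+\frac{(1-\bar e)E[(1-e_d)^{-1}]-1}{\bar e^2}\in[1,\infty].
\end{equation}
Smaller values are better. By Jensen's inequality, no score has a larger value than the propensity score.

\section{Related Work}

The closest results are Theorem~1 of \citet{damour2021} and Section~4.2 of \citet{clivio2026}. The latter paper obtains the hyperbola when the covariates are Gaussian either in the population or in the control group. Under regularity conditions on the link, it also shows that $\cO$ is monotone along the hyperbola. These results allow non-monotone links. Our results on linear scores require monotone links, as in the usual generalized linear models, and Section~\ref{sec:mono} shows that this requirement cannot be dropped for general covariates. Formulas for the bias of an arbitrary representation appear in both papers and in \citet{clivio2024}.

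Elliptical distributions have long served as a setting for linear adjustment and dimension reduction \citep{rubin1992,li1991}. Our converse results end by invoking the characterization of spherical distributions due to \citet{eaton1986} and Maxwell's characterization of the Gaussian. The new work lies in deducing their hypotheses from statements about bias and overlap.

Several other tools are borrowed. Monotonicity has been used to sign confounding bias by \citet{vanderweele2008}, among others. Obtaining a connected set of solutions from a separation lemma and a degree count is a classical method \citep{browder1960,rabinowitz1971}. The likelihood ratio bound in Section~\ref{sec:gap} is the one behind the Laplace mechanism of \citet{dwork2006}.

\section{Deconfounding Scores with General Covariates}

\subsection{Beyond the Gaussian Hyperbola}

We begin with the bias formula of \citet{damour2021}, in the form that we will use.

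\begin{proposition}[Reduction Bias]\label{prop:bias}
Let $R_d:=(e-e_d)/(1-e_d)$. Then $\bar e\,(\tau_d-\tau)=B(d)$, where
\begin{equation}\label{eq:B}
B(d):=E[mR_d]=E\left[\frac{\Cov(m,e\mid d(X))}{1-e_d}\right].
\end{equation}
\end{proposition}

The proofs of this proposition and of all four theorems are in the appendix. Now suppose that $p\ge3$ and
\begin{equation}\label{eq:model}
m(X)=f(\alpha'X),\qquad e(X)=g(\beta'X),
\end{equation}
where $\alpha,\beta$ are linearly independent unit vectors and $f,g$ are nondecreasing. A nonincreasing link is handled by changing the sign of its index. Put $\rho:=\alpha'\beta\in(-1,1)$. For a unit vector $\gamma$, we write $e_\gamma$, $R_\gamma$, $B(\gamma)$ and $\cO(\gamma)$ for the quantities attached to $d(X)=\gamma'X$. We compare two sets of unit vectors,
\[
\cZ:=\{\gamma:B(\gamma)=0\},\qquad \cH:=\{\gamma:(\alpha'\gamma)(\beta'\gamma)=\rho\}.
\]
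The set $\cZ$ consists of all linear deconfounding scores. It contains the prognostic directions $\pm\alpha$ and the propensity directions $\pm\beta$. The set $\cH$ is the hyperbola: if $w_1,w_2$ are the coordinates of $\gamma$ along the unit vectors proportional to $\alpha+\beta$ and $\alpha-\beta$, its equation is $(1+\rho)w_1^2-(1-\rho)w_2^2=2\rho$. D'Amour and Franks showed that $\cH\subseteq\cZ$ when $X\sim N(0,I)$.

For a unit vector $n$ orthogonal to $\alpha$ and $\beta$, consider the hemisphere
\[
\Sn:=\{\gamma=x\alpha+y\beta+zn:\ \|\gamma\|=1,\ z\ge0\}.
\]
We call the circle $z=0$ its \emph{rim}. In the Gaussian case, $\cH$ provides an arc of deconfounding scores in each hemisphere, running from $\alpha$ to one of $\pm\beta$. Our main result is that this connection is present for every covariate density.

\begin{theorem}\label{thm:exist}
Assume \eqref{eq:model} with nondecreasing links. Let $n$ be any unit vector orthogonal to $\alpha$ and $\beta$ such that $(\alpha'X,\beta'X,n'X)$ has a Lebesgue density.
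\begin{enumerate}
\item[(a)] The set $\cZ\cap\Sn$ has a compact connected subset that contains $\alpha$ and at least one of $\beta,-\beta$.
\item[(b)] For every $r\in[|\rho|,1]$ there is a $\gamma\in\cZ\cap\Sn$ with $\beta'\gamma=r$.
\item[(c)] If both links are strictly increasing, the only points of $\cZ$ on the rim are $\pm\alpha$ and $\pm\beta$.
\end{enumerate}
\end{theorem}

The density need not be symmetric, smooth, or positive, and individual covariates may be discrete. Part (b) covers the full range of values that $|\beta'\gamma|$ takes on the Gaussian hyperbola. Part (c) shows that, for strictly increasing links, the intermediate scores are different from the classical ones. They lie off the rim, so neither $m$ nor $e$ is a function of $\gamma'X$. By strict convexity in \eqref{eq:O}, each has strictly better overlap than the propensity score whenever $\cO(\beta)<\infty$. Families obtained from different vectors $n$ can meet only at $\pm\alpha$ and $\pm\beta$.

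The single-index assumption can be removed by using the two classical scores as features.

\begin{corollary}\label{cor:free}
Let $m$ and $e$ be arbitrary, and let $h(X)$ be any feature such that $(m,\operatorname{logit}e,h)$ has a Lebesgue density. There is a compact connected set of unit vectors $(x,y,z)$, containing $(1,0,0)$ and one of $(0,\pm1,0)$, such that each
\[
d(X)=x\,m(X)+y\operatorname{logit}e(X)+z\,h(X)
\]
is a deconfounding score. All points of this set other than $(\pm1,0,0)$ and $(0,\pm1,0)$ have $z>0$.
\end{corollary}

\begin{proof}
The bias \eqref{eq:B} depends only on the joint law of $(m,e,d(X))$. Apply Theorem~\ref{thm:exist} to the covariate vector $(m,\operatorname{logit}e,h)$, with the identity and logistic links.
\end{proof}

\subsection{Computing the Scores}

The proof of part (b) is constructive. Given $r\in(|\rho|,1)$, define
\begin{equation}\label{eq:path}
\gamma(\theta):=r\beta+\sqrt{1-r^2}\left(\frac{\alpha-\rho\beta}{\sqrt{1-\rho^2}}\cos\theta+n\sin\theta\right),\qquad 0\le\theta\le\pi.
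\end{equation}
We show that $B(\gamma(\theta))$ is continuous and that $B(\gamma(0))\le0\le B(\gamma(\pi))$. Bisection therefore locates an exact deconfounding score to within angle $\pi2^{-k}$ after $k$ evaluations of $B$.

The search must use the covariate distribution. The next result shows that the indices and links alone say nothing about the sign of the bias off the rim.

\begin{theorem}\label{thm:shape}
Fix $\alpha,\beta,n$ and continuous, strictly increasing links $f:\R\to\R$ and $g:\R\to(0,1)$. Let $K\subset\Sn$ be compact and disjoint from the rim, let $G:K\to\R$ be continuous, and let $\varepsilon>0$. There are a compactly supported density for $X$ and a constant $c>0$ such that $|cB-G|<\varepsilon$ on $K$.
\end{theorem}

In particular, given any two disjoint compact sets off the rim, some covariate density makes the bias positive on the first and negative on the second.

\section{Deconfounding Scores with Elliptical and Gaussian Covariates}

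We next ask for which covariate distributions the more detailed Gaussian conclusions hold. In this section, $X$ has a Lebesgue density on $\R^p$, $p\ge3$, and finite second moments. After an affine change of variables we may assume that
\begin{equation}\label{eq:white}
E[X]=0,\qquad E[XX']=I.
\end{equation}
The original covariates are elliptical exactly when this standardized vector is \emph{spherical}, meaning that its law is invariant under orthogonal maps. We hold the population law of $X$ fixed and let the models \eqref{eq:model} vary.

\begin{theorem}\label{thm:hyp}
Under the conditions of this section:
\begin{enumerate}
\item[(a)] $\cZ=\cH$ for $f(u)=u$, all $\alpha,\beta$, and all strictly increasing $g$ if and only if $X$ is spherical.
\item[(b)] $\cZ=\cH$ for all $\alpha,\beta$ and all strictly increasing $f,g$ if and only if $X$ is Gaussian.
\end{enumerate}
Both equivalences remain true with $\cH\subseteq\cZ$ in place of $\cZ=\cH$.
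\end{theorem}

For example, with a linear outcome model the hyperbola formula applies without change to multivariate $t$ covariates with finite variance.

We now turn to overlap. Let $\sigma(u):=1/(1+\exp(-u))$, and fix a link
\begin{equation}\label{eq:F}
F(u):=\eta+(1-2\eta)\sigma(u),\qquad 0<\eta<1/2.
\end{equation}
If $E[\exp(c\|X\|)]<\infty$ for some $c>0$, we also allow $\eta=0$, which is ordinary logistic regression.

\begin{theorem}\label{thm:opt}
Under the conditions of this section, the prognostic direction $\alpha$ minimizes $\cO$ over $\cZ$ for all $\alpha,\beta$ and all strictly increasing $f,g$ if and only if $X$ is Gaussian.

More precisely, if $X$ is not Gaussian, there is a model \eqref{eq:model} with a bounded, smooth, strictly increasing $f$ and with $e(X)=F(b+s\beta'X)$, $b\in\R$, $s>0$, in which some $\gamma\in\cZ$ satisfies $\cO(\gamma)<\cO(\alpha)$.
\end{theorem}

The Gaussian direction is essentially the optimality theorem of \citet{clivio2026}, extended from $\cH$ to $\cZ$ by Theorem~\ref{thm:hyp}. The converse is new. It shows that the conjecture of D'Amour and Franks fails for every other covariate density with finite variance, even when only linear scores compete. The restriction $p\ge3$ is needed. When $p=2$ and the links are strictly increasing, Lemma~\ref{lem:sign} gives $\cZ=\{\pm\alpha,\pm\beta\}$, so the prognostic score is optimal for every density.

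\section{Examples}

\subsection{An Infinite Gain in Overlap}\label{sec:gap}

Theorem~\ref{thm:opt} does not quantify the gain. The following example has a linear outcome model, a probit treatment model, and covariates within total variation distance $\delta$ of a Gaussian.

\begin{proposition}\label{prop:gap}
Let $X_1,X_2,X_3$ be independent, with $X_1,X_2$ standard normal. Let $X_3$ be standard normal with probability $1-\delta$ and Laplace with unit variance with probability $\delta\in(0,1]$. Let $\alpha,\beta$ lie in the plane of the first two coordinates, and let
\[
m(X)=\alpha'X,\qquad e(X)=\Phi(s\beta'X),\qquad s>0,\quad s^2(2\rho^2-1)\ge1.
\]
Then $\cO(\alpha)=\cO(\beta)=\infty$. For each of the uncountably many $\gamma\in\cZ\setminus\{\pm\alpha,\pm\beta\}$, the reduced propensity score $e_\gamma$ is bounded away from $0$ and $1$.
\end{proposition}

\begin{proof}
Assumption~\ref{ass:int} holds with any $\kappa<s^{-2}$. We have $e_\alpha=\Phi(c\,\alpha'X)$ with $c=s\rho/\sqrt{1+s^2(1-\rho^2)}$, and the hypothesis says that $c^2\ge1$. Since $1-\Phi(t)\le\exp(-t^2/2)$ for $t\ge0$, it follows that $E[(1-e_\alpha)^{-1}]=\infty$. Thus $\cO(\beta)\ge\cO(\alpha)=\infty$.

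By Theorem~\ref{thm:exist}, $\cZ$ has uncountably many other points, and all have $\gamma_3\ne0$. For such a point, write $\gamma'X/\gamma_3=W+X_3$, where $W$ is linear in $(X_1,X_2)$. The density $k$ of $X_3$ lies between two positive multiples of $\exp(-\sqrt2|t|)$. Hence, for a constant $C$ and all $t,w$,
\[
C^{-1}\exp(-\sqrt2|w|)\le k(t-w)/k(t)\le C\exp(\sqrt2|w|).
\]
By Bayes' rule, at $W+X_3=t$,
\[
1-e_\gamma=\frac{E[(1-e)k(t-W)]}{E[k(t-W)]}\ge\frac{E[(1-e)\exp(-\sqrt2|W|)]}{C^2E[\exp(\sqrt2|W|)]}>0.
\]
The bound does not depend on $t$. Replacing $1-e$ by $e$ gives a lower bound for $e_\gamma$.
\end{proof}

At $\delta=0$, Theorem~\ref{thm:opt} shows that every linear deconfounding score in this model has weights with infinite variance. For every $\delta>0$, only the two classical scores do. The bound on the other weights depends on $\delta$ and $\gamma$.

\subsection{Non-Monotone Links}\label{sec:mono}

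Theorem~\ref{thm:exist} fails without monotonicity. Let $(X_1,X_2)$ have a density that is positive exactly on the checkerboard $\{\lfloor x_1\rfloor\equiv\lfloor x_2\rfloor \bmod 2\}$, and let $X_3$ be an independent standard normal. Take $\alpha,\beta$ to be the first two coordinate vectors. Let $f(u)=g(u)$ equal $1/3$ when $\lfloor u\rfloor$ is even and $2/3$ otherwise. Then $m=e$, so $B(\gamma)>0$ unless $e$ is a function of $\gamma'X$.

This is impossible if $\gamma_3\ne0$, since $\gamma'X$ then has a positive density given either value of $e$. If $\gamma_3=0$ and $\gamma_1\gamma_2\ne0$, the projection of the even square $[0,1]^2$ shares an interval with the projection of one of the odd squares $[1,2]^2$ and $[1,2]\times[-1,0]$, so it is again impossible. Hence $\cZ=\{\pm\alpha,\pm\beta\}$.

\section{Discussion}

The Gaussian theory of deconfounding scores makes three claims, and they have different scopes. A connected family joining the classical scores exists for every covariate density. Its closed form requires elliptical covariates, or Gaussian ones if the outcome link is unrestricted. Optimality of its prognostic end across all monotone models requires Gaussian covariates. Intermediate scores, which are dominated in the Gaussian setting, can therefore be worth computing elsewhere.

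Several questions remain. Our results are about population quantities. Outside the cases in Theorem~\ref{thm:hyp}, the scores generally depend on the links and the covariate distribution, and we have not studied the cost of estimating them. We prove that the family is connected, but not that it is a path. Finally, the counterexamples in Theorem~\ref{thm:opt} use an outcome link chosen for the given covariates. It would be useful to know which distributions make the prognostic score optimal when only linear outcome models are allowed.

\newpage
\appendix

\noindent Throughout the appendix, $U:=\alpha'X$ and $V:=\beta'X$. We write $P_\gamma W:=E[W\mid\gamma'X]$, so that $P_\gamma$ is an orthogonal projection in $L^2$.

\section{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

Let $W_d:=(1-e)/(1-e_d)=1-R_d$. Then $W_d\ge0$ and $E[W_d\mid d(X)]=1$, so $mW_d$ is integrable if $m$ is bounded. Under the second alternative of Assumption~\ref{ass:int}, apply H\"older's inequality for the measure $(1-e)\,dP$. For every event $A$ this gives
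\begin{equation}\label{eq:ui}
E[|m|W_d1_A]\le E\big[(1-e)|m|^{1+1/\kappa}1_A\big]^{\kappa/(1+\kappa)}\,E\big[(1-e_d)^{-\kappa}\big]^{1/(1+\kappa)}.
\end{equation}
By Jensen's inequality, $E[(1-e_d)^{-\kappa}]\le E[(1-e)^{-\kappa}]$. In this case the variables $mW_d$ are therefore uniformly integrable over all $d$.

Unconfoundedness gives $E[Y\mid d(X),T=0]=E[mW_d\mid d(X)]$ and $E[TY(0)]=E[em]$. Hence
\[
\bar e(\tau_d-\tau)=E[m(e-e_dW_d)]=E[mR_d].
\]
Conditioning on $d(X)$ gives the second expression in \eqref{eq:B}. \qed

\section{Proof of Theorem~\ref{thm:exist}: The Connected Family}

\begin{lemma}\label{lem:cont}
If a random vector $Z$ has a Lebesgue density and $h(Z)\in L^2$, then $\gamma\mapsto E[h(Z)\mid\gamma'Z]$ is continuous from the unit sphere to $L^2$.
\end{lemma}

\begin{proof}
Conditional expectations are contractions, so it suffices to treat $|h|\le1$ and prove continuity in $L^1$. Let $\gamma_j\to\gamma$. Choose orthogonal matrices $Q_j\to I$ with $Q_j\gamma_j=\gamma$, and put $Z_j=Q_jZ$, so that $\gamma'Z_j=\gamma_j'Z$. The $L^1$ distance $\delta_j$ between the densities of $Z_j$ and $Z$ tends to zero, as one sees by approximating the density by a continuous function with compact support.

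For every bounded Borel function $u$, we have $u(Z_j)\to u(Z)$ in $L^1$. Indeed, this is clear for a bounded continuous function $\tilde u$. Such a function can be chosen to make $E|u-\tilde u|(Z)$ arbitrarily small, and $E|u-\tilde u|(Z_j)\to E|u-\tilde u|(Z)$ because $\delta_j\to0$.

Write $E[h(Z)\mid\gamma'Z]=\psi(\gamma'Z)$ with $|\psi|\le1$. For every Borel $\chi$ with $|\chi|\le1$, the expectation of $\{h(Z)-\psi(\gamma'Z)\}\chi(\gamma'Z)$ is zero. Replacing $Z$ by $Z_j$ changes it by at most $2\delta_j$. Taking the supremum over $\chi$ gives
\[
\big\|E[h(Z_j)\mid\gamma_j'Z]-\psi(\gamma'Z_j)\big\|_1\le2\delta_j.
\]
The previous paragraph, applied to $h$ and to $z\mapsto\psi(\gamma'z)$, completes the proof.
\end{proof}

\begin{lemma}\label{lem:sign}
Suppose that $(U,V)$ has a density, and let $\gamma=x\alpha+y\beta$ be a unit vector with $xy\ne0$. Then $xy\,B(\gamma)\le0$. The inequality is strict if $f$ and $g$ are strictly increasing.
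\end{lemma}

\begin{proof}
Let $S=\gamma'X$, and let $(U^*,V^*)$ be a conditionally independent copy of $(U,V)$ given $S$. Then
\begin{equation}\label{eq:copy}
2\,\Cov(m,e\mid S)=E\big[\{f(U)-f(U^*)\}\{g(V)-g(V^*)\}\,\big|\,S\big].
\end{equation}
Since $x(U-U^*)=-y(V-V^*)$, the product in \eqref{eq:copy} is zero or has the sign of $-xy$. The pair $(U,S)$ has a density, so $U\ne U^*$ almost surely. For strictly increasing links the product is therefore almost surely nonzero. Now use \eqref{eq:B}.
\end{proof}

Lemma~\ref{lem:sign} proves part (c).

\paragraph{Continuity of the bias.}
Let $\gamma_j\to\gamma$ in $\Sn$. Apply Lemma~\ref{lem:cont} to the projection of $X$ onto the span of $\alpha,\beta,n$. It gives $e_{\gamma_j}\to e_\gamma$ in probability. Since $e_\gamma<1$ almost surely, the variables of Appendix~\ref{app:bias} satisfy $W_{\gamma_j}\to W_\gamma$ in probability. They are nonnegative with mean one, so Scheff\'e's lemma gives convergence in $L^1$. Thus $E[mW_{\gamma_j}]\to E[mW_\gamma]$ if $m$ is bounded. Otherwise the same conclusion follows from the uniform integrability in \eqref{eq:ui}. As $B(\gamma)=E[m]-E[mW_\gamma]$, the bias is continuous on $\Sn$.

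\paragraph{Part (b).}
The values $r=|\rho|$ and $r=1$ are attained at one of $\pm\alpha$ and at $\beta$. For $r\in(|\rho|,1)$, let $t=\sqrt{(1-r^2)/(1-\rho^2)}\in(0,1)$. The path \eqref{eq:path} lies in $\Sn$, satisfies $\beta'\gamma(\theta)=r$, and has endpoints
\[
\gamma(0)=t\alpha+(r-\rho t)\beta,\qquad\gamma(\pi)=-t\alpha+(r+\rho t)\beta.
\]
Both coefficients of $\beta$ are positive. Lemma~\ref{lem:sign} gives $B(\gamma(0))\le0\le B(\gamma(\pi))$, and the intermediate value theorem applies.

\paragraph{Part (a).}
We use two standard facts about a compact metric space \citep[Chapters IV and V]{nadler1992}. First, if no connected subset meets both of two given closed sets, then the space splits into two disjoint closed sets, one containing each. Second, every sequence of nonempty compact connected subsets has a subsequence that converges in the Hausdorff metric to a compact connected set.

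For $\delta>0$ and $\gamma=x\alpha+y\beta+zn\in\Sn$, put $B_\delta(\gamma)=B(\gamma)-\delta xy$. On the rim, $B_\delta$ vanishes at $\pm\alpha,\pm\beta$ and has the strict sign of $-xy$ elsewhere. Let $C_\delta$ be the connected component of $\alpha$ in the compact set $\{B_\delta=0\}$. We claim that $C_\delta$ contains $\beta$ or $-\beta$.

If not, $\{B_\delta=0\}$ splits into disjoint closed sets $A_1\ni\alpha$ and $A_2\supseteq\{\beta,-\beta\}$. The function $\psi=\operatorname{dist}(\cdot,A_2)-\operatorname{dist}(\cdot,A_1)$ is positive on $A_1$ and negative on $A_2$. Hence the continuous complex function $\psi+iB_\delta$ has no zero on $\Sn$. Since $\Sn$ is a topological disc, this function has a continuous argument $\vartheta:\Sn\to\R$ with $\vartheta(\alpha)=0$. We follow $\vartheta$ along the two halves of the rim.
\begin{itemize}
\item Between $\alpha$ and $\beta$ we have $B_\delta<0$, so $\vartheta\in(-\pi,0)$. Since $\psi(\beta)<0$, we get $\vartheta(\beta)=-\pi$. Between $\beta$ and $-\alpha$ we have $B_\delta>0$, so $\vartheta\in(-2\pi,-\pi)$. Thus $\vartheta(-\alpha)\le-\pi$.
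\item Between $\alpha$ and $-\beta$ we have $B_\delta>0$, and in the same way $\vartheta(-\beta)=\pi$. Between $-\beta$ and $-\alpha$ we have $B_\delta<0$, so $\vartheta\in(\pi,2\pi)$. Thus $\vartheta(-\alpha)\ge\pi$.
\end{itemize}
This contradiction proves the claim.

Choose $\delta_j\downarrow0$ such that the sets $C_{\delta_j}$ all contain the same one of $\pm\beta$ and converge to a compact connected set $C$. Then $C$ contains that point and $\alpha$. On $C_{\delta_j}$ we have $|B|\le\delta_j\max_{\Sn}|xy|$, so $B=0$ on $C$ by continuity. \qed

\section{Proof of Theorem~\ref{thm:shape}: Prescribing the Bias}

Let $N=n'X$. For $\gamma=x\alpha+y\beta+zn$ with $z>0$, conditioning on $\gamma'X$ is the same as conditioning on
\[
S=aU+bV+N,\qquad(a,b)=(x/z,y/z).
\]
We regard $K$ as a compact set of pairs $(a,b)$. It suffices to construct the law of $(U,V,N)$, since the remaining $p-3$ coordinates can be taken independent and uniform.

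Call a law \emph{elementary} if $(U,V)$ takes finitely many values and $N$ has a compactly supported density given each value. Formula \eqref{eq:B} defines $B$ for such a law. Let $\cC$ be the set of continuous functions on $K$ that are uniform limits of functions $cB$, with $c>0$ and $B$ from an elementary law.

\paragraph{Step 1: $\cC$ is a closed convex cone.}
Adding a constant to $N$ does not change $B$. Given two elementary laws, shift $N$ in the second so far that the two ranges of $S$ are disjoint for every $(a,b)\in K$. In any mixture of these laws, $S$ reveals the component. The bias function of the mixture is then the same mixture of the two bias functions.

\paragraph{Step 2: $\cC$ contains every continuous function.}
Fix $u,v,t$ with $uv\ne0$. With probability $1/2$, let $(U,V)=(0,0)$ and $N\sim\mathrm{Unif}[0,1]$. Otherwise let $(U,V)=(u,v)$ and $N\sim\mathrm{Unif}[t,t+1]$. Then $S$ is uniform on $[0,1]$ or on $[\ell,\ell+1]$, where $\ell=ua+vb+t$. It falls in the intersection with probability $\Lambda(\ell):=\max(1-|\ell|,0)$. There the two components are equally likely, and elsewhere $S$ determines $(U,V)$. Hence
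\[
B(a,b)=\frac{\{f(u)-f(0)\}\{g(v)-g(0)\}}{2\{2-g(0)-g(v)\}}\,\Lambda(ua+vb+t),
\]
so $\operatorname{sign}(uv)\Lambda(ua+vb+t)\in\cC$.

The integer translates of $\Lambda$ sum to one. Taking $(u,v)=(1,-1)$ and summing over finitely many integers $t$ shows that $-1\in\cC$. Now let $u,v>0$ and let $h\ge0$ be continuous on $\R$. The interpolants
\[
\sum_j h(j/k)\,\Lambda\big(k(ua+vb)-j\big)
\]
are finite sums on $K$, belong to $\cC$, and converge uniformly to $h(ua+vb)$ as $k\to\infty$. Since $\cC$ contains the negative constants, the restriction $h\ge0$ can be removed. Thus $\cC$ contains the linear span of the constants and the functions $\exp(ua+vb)$ with $u,v>0$. This span is an algebra that separates points, so it is dense by the Stone--Weierstrass theorem.

\paragraph{Step 3: passing to a density.}
Choose an elementary law and $c>0$ with $|cB-G|<\varepsilon/2$ on $K$. Replace $(U,V)$ by $(U,V)+\delta\xi$, where $0<\delta\le1$ and $\xi$ is independent and uniform on $[0,1]^2$. The new law has a compactly supported density. Let $q_0,q_1,q_2$ be the Lebesgue densities of the measures
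\[
P(S\in\cdot),\qquad E[(1-e)1\{S\in\cdot\}],\qquad E[m(1-e)1\{S\in\cdot\}].
\]
Then $B=E[m]-\int q_0q_2/q_1$, with the integrand set to zero where $q_0=0$. As $\delta\to0$, each $q_i$ converges in $L^1$ to its version at $\delta=0$, uniformly on $K$. This follows from the continuity of $f$ and $g$ and the $L^1$ continuity of translation, applied to the finitely many conditional densities of $N$. The mean $E[m]$ also converges.

Because $(U,V)$ stays in a fixed compact set, there are constants $c_1,c_2>0$ with $c_1q_0\le q_1\le q_0$ and $|q_2|\le c_2q_0$. On the convex cone defined by these inequalities, $q_0q_2/q_1$ has bounded gradient away from the origin and is therefore Lipschitz. Hence $B$ converges uniformly on $K$, and a small $\delta$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:hyp}: Scope of the Hyperbola}

From here on, $X$ has a density on $\R^p$, $p\ge3$, and satisfies \eqref{eq:white}.

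\begin{lemma}\label{lem:const}
Let $L$ be a subspace of dimension at least two. If, for every unit $\xi\in L$, a random variable $W$ is almost surely equal to a function of $\xi'X$, then $W$ is almost surely constant.
\end{lemma}

\begin{proof}
We may assume $\dim L=2$. Let $Z$ be the projection of $X$ onto $L$, let $q$ be its density, and write $W=w(Z)$. If $W$ is not constant, then for some $c$ both $A_1=\{q>0,w\le c\}$ and $A_2=\{q>0,w>c\}$ have positive Lebesgue measure. By Fubini's theorem, $A_1\cap(A_2-t)$ has positive measure for some $t\in L$. Take a unit $\xi\in L$ orthogonal to $t$. Almost everywhere on $\{q>0\}$, $w(z)$ is a function of $\xi'z$. Hence $w(z)=w(z+t)$ for almost every $z\in A_1\cap(A_2-t)$, a contradiction.
\end{proof}

The next lemma records the characterizations of Eaton and Maxwell.

\begin{lemma}\label{lem:classic}
(i) If, for a dense set of unit vectors $\beta$, we have $E[\beta'X\mid\xi'X]=0$ for all $\xi\perp\beta$, then $X$ is spherical. (ii) If $X$ is spherical and $X_1,X_2$ are independent, then $X$ is Gaussian.
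\end{lemma}

\begin{proof}
The characteristic function $\varphi$ of $X$ is continuously differentiable. In (i), $\beta'\nabla\varphi(\xi)=0$ whenever $\xi\perp\beta$, first for the dense set and then for all $\beta$ by continuity. So $\varphi$ is constant on spheres. In (ii), $\varphi(\xi)=k(\|\xi\|^2)$ for a continuous real $k$ with $k(0)=1$ and $k(s+t)=k(s)k(t)$. So $k$ is an exponential function.
\end{proof}

\paragraph{Sufficiency.}
Let $S=\gamma'X$ and $c=\rho-(\alpha'\gamma)(\beta'\gamma)$. We show that $B(\gamma)$ has the sign of $c$. Both vanish at $\gamma=\pm\beta$, so assume $\gamma\ne\pm\beta$.

Suppose that $X$ is spherical and $f(u)=u$. By reflection symmetry, $E[U\mid S,V]=\tilde\alpha'X$, where $\tilde\alpha$ is the projection of $\alpha$ onto the span of $\gamma$ and $\beta$. The coefficient of $\beta$ in $\tilde\alpha$ is $c/\{1-(\beta'\gamma)^2\}$. Therefore
\[
\Cov(U,e\mid S)=\frac{c}{1-(\beta'\gamma)^2}\,\Cov(V,g(V)\mid S).
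\]
The last covariance is almost surely positive, because $g$ is strictly increasing and $(V,S)$ has a density.

Suppose next that $X$ is Gaussian and $f$ is strictly increasing. Given $S$, the pair $(U,V)$ is Gaussian with covariance $c$. If $c=0$, its components are conditionally independent and $B(\gamma)=0$. If $c\ne0$, then $V$ is the sum of $cU/\Var(U\mid S)$ and a variable that is conditionally independent of $U$. Thus $E[g(V)\mid U,S]$ is strictly monotone in $U$, in the direction given by the sign of $c$. As in \eqref{eq:copy}, its conditional covariance with $f(U)$ has the sign of $c$. This covariance equals $\Cov(m,e\mid S)$.

\paragraph{Necessity.}
Fix $\alpha$ and a strictly increasing $f$ that is either the identity or bounded, so that $m\in L^2$. Suppose that $\cH\subseteq\cZ$ for all $\beta$ and all strictly increasing $g$. If $\beta$ and $\gamma$ are unit vectors orthogonal to $\alpha$, then $\gamma\in\cH$. Take $g=1/2+\varepsilon h$, where $h$ is bounded and strictly increasing. Dividing $B(\gamma)=0$ by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
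\[
0=E[m\{h(V)-P_\gamma h(V)\}]=E[(m-P_\gamma m)h(V)].
\]
Such functions $h$ approximate indicators of half-lines, so $P_\beta m=P_\beta P_\gamma m$. Hence $\|P_\beta m\|_2\le\|P_\gamma m\|_2$, and exchanging $\beta$ and $\gamma$ gives equality. A projection that preserves the norm of a vector fixes it, so $P_\beta P_\gamma m=P_\gamma m$. This holds for every unit $\beta\perp\alpha$. By Lemma~\ref{lem:const}, $P_\gamma m$ is constant.

For $f(u)=u$, this says that $E[\alpha'X\mid\gamma'X]=0$ whenever $\gamma\perp\alpha$, so $X$ is spherical by Lemma~\ref{lem:classic}(i). If it also holds for every bounded strictly increasing $f$, then $\alpha'X$ and $\gamma'X$ are independent, and Lemma~\ref{lem:classic}(ii) shows that $X$ is Gaussian. \qed

\section{Proof of Theorem~\ref{thm:opt}: Optimality Characterizes the Gaussian}

Suppose first that $X$ is Gaussian and $\gamma\in\cZ$. By Theorem~\ref{thm:hyp}, $\gamma\in\cH$, so $U\perp V\mid\gamma'X$. Therefore $E[e\mid U,\gamma'X]=e_\gamma$, and $e_\alpha=E[e_\gamma\mid U]$. Jensen's inequality in \eqref{eq:O} gives $\cO(\alpha)\le\cO(\gamma)$.

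For the converse, assume that no model of the kind described in the theorem exists. We prove that $X$ is Gaussian. All propensity scores below have the form $e=F(b+sV)$ with $s>0$. Note that $\cO(\gamma)$ and $R_\gamma$ do not depend on the outcome model.

\subsection{From Optimality to a Sign Condition}

Say that an integrable variable $R$ is \emph{one-signed at} a unit vector $\alpha$ if the function
\[
t\mapsto H(t):=E[R\,1\{\alpha'X>t\}]
\]
does not take both a positive and a negative value. We need three facts.

\begin{enumerate}
\item[(F1)] \emph{If $R_j\to R$ in $L^1$, $\alpha_j\to\alpha$, and $R_j$ is one-signed at $\alpha_j$, then $R$ is one-signed at $\alpha$.} Indeed, $P(\alpha'X=t)=0$, so the corresponding functions $H$ converge at every $t$.

\item[(F2)] \emph{If $R\in L^2$ is one-signed at $\alpha$ and $E[R]=E[R\,\alpha'X]=0$, then $P_\alpha R=0$.} Since $E[R]=0$, we may write $H(t)=E[R(1\{\alpha'X>t\}-1\{0>t\})]$. Fubini's theorem then gives $\int H=E[R\,\alpha'X]=0$. As $H$ is continuous and does not change sign, it vanishes identically.

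\item[(F3)] \emph{If $\alpha\ne\pm\beta$ and $\cO(\gamma)<\cO(\alpha)$, then $R_\gamma$ is one-signed at $\alpha$.} Suppose instead that $H(t_1)<0<H(t_2)$. For large $k$, the links $f_i(u)=\sigma(k(u-t_i))$ give values of $E[R_\gamma f_i(\alpha'X)]$ with opposite signs. Some convex combination $f$ of $f_1$ and $f_2$ then gives $B(\gamma)=0$. This $f$ is bounded, smooth, and strictly increasing, which contradicts our assumption.
\end{enumerate}

\subsection{The Covariates Are Spherical}

\paragraph{The least informative directions lie in a hyperplane.}
Let $K_\gamma:=E[(P_\gamma X)(P_\gamma X)']$. By Lemma~\ref{lem:cont}, this matrix is continuous in $\gamma$, and $0\preceq K_\gamma\preceq I$. For $\beta\in\R^p$, define
\[
M(\beta):=\min_{\|\gamma\|=1}\beta'K_\gamma\beta=\min_{\|\gamma\|=1}\|P_\gamma(\beta'X)\|_2^2.
\]
The function $M$ is locally Lipschitz and homogeneous of degree two. By Rademacher's theorem it is differentiable almost everywhere, and hence at a dense set of unit vectors. Fix such a unit vector $\beta$ and put $v:=\beta-\nabla M(\beta)/2$.

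Let $\gamma$ be any minimizer in the definition of $M(\beta)$. The function $\xi\mapsto\xi'K_\gamma\xi-M(\xi)$ is nonnegative and vanishes at $\beta$, so $2K_\gamma\beta=\nabla M(\beta)$. Thus $R:=V-P_\gamma V$ satisfies
\begin{equation}\label{eq:v}
E[RX]=\beta-K_\gamma\beta=v.
\end{equation}
In particular, $\gamma'v=E[R\,\gamma'X]=0$. Since $v$ does not depend on $\gamma$, every minimizer lies in $v^\perp$. Moreover $\beta'v=1-M(\beta)>0$, because $V$ is not a function of $\xi'X$ when $\xi\perp\beta$. So $v\ne0$. We now fix one minimizer $\gamma$ and the corresponding $R$.

\paragraph{Small slopes.}
Take $e=F(sV)$ and let $c=F'(0)>0$. As $s\downarrow0$, dominated convergence gives $(e-\bar e)/(cs)\to V$ in $L^2$. For each fixed unit $\xi$, it follows that $(e_\xi-\bar e)/(cs)\to P_\xi V$ in $L^2$ and that $e_\xi\to1/2$ in probability. Therefore
\begin{equation}\label{eq:weak}
\frac1{(cs)^2}E\left[\frac{(e_\xi-\bar e)^2}{1-e_\xi}\right]\to2\|P_\xi V\|_2^2,
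\qquad \frac{R_\gamma}{cs}\to2R\quad\text{in }L^1.
\end{equation}
For $\eta>0$ these limits hold because $(1-e_\xi)^{-1}\le1/\eta$. For $\eta=0$, the exponential moment shows that, for small $s$, $(e-\bar e)/s$ is bounded in $L^8$ and $(1-e)^{-1}=1+\exp(sV)$ is bounded in $L^4$. Jensen's inequality transfers both bounds from $e$ to $e_\xi$. The normalized variables in \eqref{eq:weak} are then bounded in $L^2$, hence uniformly integrable, and the limits again follow.

\paragraph{Conclusion.}
Let $\alpha\ne\pm\beta$ be a unit vector outside $v^\perp$. It is not a minimizer, so $\|P_\alpha V\|_2>\|P_\gamma V\|_2$. By \eqref{eq:O} and \eqref{eq:weak}, $\cO(\gamma)<\cO(\alpha)$ for all small $s$. By (F3), \eqref{eq:weak} and (F1), $R$ is one-signed at $\alpha$. These vectors $\alpha$ are dense, so by (F1) again, $R$ is one-signed at every unit vector.

Now let $\alpha$ be a unit vector in $v^\perp$. By \eqref{eq:v} and (F2), $P_\alpha R=0$, that is, $P_\alpha V=P_\alpha P_\gamma V$. Minimality of $\gamma$ gives $\|P_\alpha P_\gamma V\|_2\ge\|P_\gamma V\|_2$, and hence
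\[
P_\alpha V=P_\alpha P_\gamma V=P_\gamma V\qquad\text{for all unit }\alpha\in v^\perp.
\]
Since $\dim v^\perp\ge2$, Lemma~\ref{lem:const} shows that this common variable is constant, and so it is zero. It follows that $\alpha'\beta=E[V\alpha'X]=0$ for all $\alpha\in v^\perp$. Thus $v^\perp=\beta^\perp$, and $E[\beta'X\mid\alpha'X]=0$ for all $\alpha\perp\beta$. This holds for a dense set of $\beta$, so $X$ is spherical by Lemma~\ref{lem:classic}(i).

\subsection{The Covariates Are Gaussian}

\paragraph{Overlap has a strict local optimum at zero correlation.}
Fix $b\in\R$ and let $e=F(b+sV)$. If $\alpha'\beta=\sin\theta$, then by sphericity $(\alpha'X,V)$ has the law of $(X_1,V_\theta)$, where $V_\theta=X_1\sin\theta+X_2\cos\theta$. Put
\[
q_\theta:=E[F(b+sV_\theta)\mid X_1],\qquad \phi(x):=\frac1{1-x},\qquad J(\theta):=E[\phi(q_\theta)].
\]
By \eqref{eq:O}, $\cO(\alpha)$ is a strictly increasing affine function of $J(\theta)$. We claim that, for every sufficiently small $s>0$,
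\begin{equation}\label{eq:local}
J(\theta)>J(0)\qquad\text{for all sufficiently small }\theta\ne0.
\end{equation}

Given $X_1$, the variable $X_2$ is symmetric, so $q_0\le\{1+F(b)\}/2<1$. Thus $J(0)<\infty$, and $w:=\phi'(q_0)-\phi'(F(b))$ is bounded uniformly in $s$. It is an even function of $X_1$, and it tends to zero in probability as $s\downarrow0$. Since $\phi''\ge2$ on $[0,1)$ and $E[q_\theta]=E[q_0]$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
J(\theta)-J(0)\ge A(\theta)-A(0)+\|q_\theta-q_0\|_2^2,\qquad A(\theta):=E[wF(b+sV_\theta)].
\end{equation}
Changing the sign of $X_1$ shows that $A$ is even. It is twice continuously differentiable, because $F'$ and $F''$ are bounded and $E\|X\|^2<\infty$. Using $E[wX_2]=0$, we find
\[
A''(0)=E\Big[w\big\{s^2F''(b+sX_2)X_1^2-s\big(F'(b+sX_2)-F'(b)\big)X_2\big\}\Big].
\]
Hence $|A''(0)|\le s^2\|F''\|_\infty E[|w|(X_1^2+X_2^2)]=o(s^2)$ as $s\downarrow0$. On the other hand, dominated convergence gives, as $\theta\to0$,
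\[
\frac{q_\theta-q_0}{\theta}\to sX_1E[F'(b+sX_2)\mid X_1]\quad\text{in }L^2.
\]
The squared norm of this limit is $s^2\{F'(b)^2+o(1)\}$ as $s\downarrow0$. By \eqref{eq:taylor},
\[
\liminf_{\theta\to0}\frac{J(\theta)-J(0)}{\theta^2}\ge s^2\{F'(b)^2+o(1)\},
\]
which is positive for small $s$. This proves \eqref{eq:local}.

\paragraph{The treatment is independent of orthogonal projections.}
Fix $(b,s)$ for which \eqref{eq:local} holds, and a unit vector $\gamma\perp\beta$. By (F3), $R_\gamma$ is one-signed at every $\alpha$ for which $\alpha'\beta$ is small and nonzero. By (F1), it is one-signed at every unit $\alpha\perp\beta$.

The variable $R_\gamma$ is bounded, because $e_\gamma$ has the law of $q_0$. We have $E[R_\gamma]=E[R_\gamma\,\gamma'X]=0$, because $P_\gamma R_\gamma=0$. Also, $R_\gamma$ is a function of $(V,\gamma'X)$, so reflection symmetry gives $E[R_\gamma\,\xi'X]=0$ for $\xi$ orthogonal to both $\beta$ and $\gamma$. Hence $E[R_\gamma\,\alpha'X]=0$ for all $\alpha\perp\beta$, and (F2) gives $P_\alpha R_\gamma=0$ for all unit $\alpha\perp\beta$.

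Let $X_\perp$ be the projection of $X$ onto $\beta^\perp$. We have shown that $E[R_\gamma\exp(i\xi'X_\perp)]=0$ for every $\xi$. By uniqueness of Fourier transforms, $E[R_\gamma\mid X_\perp]=0$. Since $e_\gamma$ is a function of $X_\perp$, this means that $E[e\mid X_\perp]=e_\gamma$. The unit vector $\gamma\perp\beta$ was arbitrary, so $E[e\mid X_\perp]$ is constant by Lemma~\ref{lem:const}. In coordinates,
\begin{equation}\label{eq:meanind}
E[\sigma(b+sX_2)\mid X_1]\ \text{ is almost surely constant.}
\end{equation}

\paragraph{Conclusion.}
For each $b$, \eqref{eq:meanind} holds with $s=1/k$ for some positive integer $k$. Hence one value of $s$ works for uncountably many $b$. Fix it, and let $\chi(X_1)$ be bounded with mean zero. The function
\[
b\mapsto E[\chi(X_1)\sigma(b+sX_2)]
\]
is real analytic, because $\sigma$ is bounded and holomorphic on the strip $|\operatorname{Im}z|<\pi/2$. It has uncountably many zeros, so it vanishes identically. Its derivative is the convolution of the logistic density with the finite signed measure $\nu=E[\chi(X_1)1\{-sX_2\in\cdot\}]$. The logistic characteristic function $\pi t/\sinh(\pi t)$ has no real zeros, so $\nu=0$. As $\chi$ was arbitrary, $X_1$ and $X_2$ are independent. By Lemma~\ref{lem:classic}(ii), $X$ is Gaussian. \qed

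\end{document}
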